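# Worst-Case Complexity of Differential Network Estimation by Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The difference of two $d\times d$ precision matrices can be estimated by a linear program whose constraint matrix is the Kronecker product of two sample covariance matrices. Pang et al. (2017) trace its solution path with the parametric simplex method (PSM), relying on this structure and on sparsity for speed. We show that both give little protection in the worst case: (1) The largest number of breakpoints with an $s$-sparse solution is $\exp(\Theta(s\log(ed^2/s)))$, for large $d$ and $16\le s\le d^2$. In particular, PSM can need $\exp(\Omega(d^2))$ pivots. (2) With $n$ samples per population, $48\le n\le d$, the largest number of breakpoints is $\exp(\Theta(n^2\log(ed/n)))$. (3) Every linear feasibility problem over the unit cube with $L$ bits of integer data reduces, in nearly linear time, to one instance with $d=O(\sqrt L\log L)$. (4) Deciding whether a given edge enters the path above a given regularization level is NP-hard. Under the Exponential Time Hypothesis it cannot be done in time $2^{o(d^2/\log^2d)}$. Results (1), (3) and (4) hold even when both covariance matrices lie within any fixed spectral distance of the identity. All four concern exact or high accuracy computation.

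## 1 Introduction

Differential network analysis asks how a Gaussian graphical model changes between two populations. Let $S_X,S_Y\in\mathbb R^{d\times d}$ be the two sample covariance matrices. Zhao et al. (2014) estimate the difference of the precision matrices by solving
$$v(\lambda)=\min_{\Delta\in\mathbb R^{d\times d}}\|\Delta\|_1\quad\text{s.t.}\quad\|S_X\Delta S_Y-S_X+S_Y\|_\infty\le\lambda,\tag{1.1}$$
where both norms are entrywise and $\lambda$ is the regularization factor.

Pang et al. (2017) solve (1.1) by the parametric simplex method (PSM), which follows the optimum as $\lambda$ decreases. They exploit two features of the problem. The first is the Kronecker structure, which lets them write the program with $O(d^3)$ nonzero coefficients instead of $d^4$ (see also Vanderbei et al., 2013). The second is sparsity. Their Theorem 3.5 bounds the sparsity of the iterates for the Dantzig selector under conditions that include sparse eigenvalue bounds. Their experiments suggest a pivot count about proportional to the number of nonzeros.

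How much these features can guarantee is not obvious. Program (1.1) has $d^2$ variables, but only $O(d^2)$ numbers determine its $d^4$ coefficients and its right-hand side. At $\lambda=0$, for invertible inputs, it is solved by inverting two $d\times d$ matrices. If $S_Y=I$, it splits into $d$ programs with $d$ variables each, as the CLIME estimator does, and its path has $\exp(O(d))$ breakpoints. One might therefore hope that (1.1) always behaves like a problem of size $d$.

We show that it behaves like an unstructured sparse linear program of size about $d^2$, even when $S_X$ and $S_Y$ are within a fixed small distance of the identity. Its path can have $\exp(\Omega(d^2))$ breakpoints, each of which costs PSM a pivot. If the sparsity or the sample size is restricted, simply counting the possible bases gives the right answer up to a constant in the exponent. Moreover, a high accuracy solver for a single $\lambda$ running in time $\widetilde O(d^\gamma)$ would solve every linear program of size $L$ over the unit cube, with polynomially bounded integer data, to high accuracy in time $\widetilde O(L^{\gamma/2})$. Any $\gamma<4$ would thus give a subquadratic algorithm for such programs. We know of none, and even for sparse linear systems the recent bound of Kelner (2026) is quadratic.

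Several lines of work are close to ours. Exponentially long paths are known for parametric linear programs (Murty, 1980; Amenta and Ziegler, 1999), support vector machines (Gärtner et al., 2012) and the Lasso (Mairal and Yu, 2012). Those constructions choose the constraint or design matrix freely. Placing one of them in a single Kronecker factor, with the identity as the other factor, gives at most $\exp(O(d))$ breakpoints. Disser and Skutella (2015) use long simplex paths to solve NP-hard problems. Sharma (2026) proves NP-hardness of tuning the Lasso, using a design with exponentially separated entries. Nearly linear time reductions to structured problems were developed by Kyng and Zhang (2017) and by Ding et al. (2022), the latter building on Itai (1978).

We borrow the binary splitting of coefficients from these reductions. We also use the composition of sawtooth maps, as in Telgarsky (2016), and the routing network of Beneš (1965). The new step is to fit about $d^2$ interacting variables into two $d\times d$ covariance matrices that are nearly isotropic or of low rank, with the right-hand side that (1.1) prescribes.

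**Notations:** We write $[r]=\{1,\dots,r\}$ and $x_+=\max(x,0)$. For a matrix $A$, the norms $\|A\|_1$ and $\|A\|_\infty$ are entrywise, and $\|A\|_2$ is the spectral norm. The trace inner product is $\langle A,B\rangle$. A matrix is $s$-sparse if it has at most $s$ nonzero entries. The unit vectors are $e_i$ and the all-ones vector is $\mathbf 1$. The notation $\widetilde O$ hides polylogarithmic factors.

## 2 Background

We first fix what is being counted, and then introduce the intermediate problem used in all our constructions.

**Breakpoints and Pivots:** The function $v$ is convex and piecewise linear. It vanishes for $\lambda\ge\lambda_0=\|S_X-S_Y\|_\infty$. A *breakpoint* is an interior point of its domain at which its slope changes. Since $\lambda$ enters only the right-hand side, the objective value of a fixed basis is affine in $\lambda$. So PSM makes at least one pivot for each breakpoint it passes, however ties are broken. Other exact homotopy methods, such as that of Brauer et al. (2016), must also stop at every breakpoint.

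If $v$ is affine on an interval, then interpolating optimal solutions at the two ends gives optimal solutions throughout. Hence, where the solution is unique, every kink of the solution is a breakpoint.

**Nearly Isotropic Pairs:** Throughout, $\delta\le1/2$ is the reciprocal of a positive integer. A pair of symmetric matrices is *$\delta$-isotropic* if
$$\|S_X-I\|_2\le\delta\quad\text{and}\quad\|S_Y-I\|_2\le\delta.$$
For such a pair, (1.1) is a Dantzig selector with Gram matrix $S_Y\otimes S_X$. Its sparse eigenvalues of every order lie in $[(1-\delta)^2,(1+\delta)^2]$.

Every positive semidefinite matrix of rank at most $n-1$ is the sample covariance of $n$ points. To see this, write it as $FF^\top$ with $F\in\mathbb R^{d\times(n-1)}$. Then take the rows of $\sqrt n\,OF^\top$, where the columns of $O$ form an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^n$. So all our instances come from data sets.

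**Masked Programs:** A masked program consists of a *dictionary* $A\in\mathbb R^{r\times p}$ with rows $a_i^\top$, a *mask* $E\subseteq[r]^2$, and *offsets* $H\in[-2,0]^{r\times r}$ that vanish outside $E$. For $t\in[0,1]$ it reads
$$\min_{D\in\mathbb R^{p\times p}}\|D\|_1\quad\text{s.t.}\quad a_i^\top Da_j\ge t+H_{ij}\quad\text{for }(i,j)\in E.\tag{2.1}$$
We call the entries of $D$ *cells*. If a construction puts two constraints at the same $(i,j)$, we keep the stronger one. The program has *width* $w$, a positive integer, if all absolute row sums and column sums of $A$ are at most $w$. In that case $\|A\|_2\le w$.

A *certificate of value $f$* at $t$ is a matrix $M$ supported on $E$ such that
$$0\le M_{ij}\le2,\qquad\|A^\top MA\|_\infty\le1,\qquad f=\sum_{i,j}M_{ij}(t+H_{ij})\le2p^2.\tag{2.2}$$
Thus a certificate is a dual feasible solution of (2.1) with bounded entries and bounded value.

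## 3 Embedding and Lower Bounds

We first turn a masked program into an instance of (1.1), and then state the main results.

**Preliminaries:** Two simple operations are used repeatedly.

*Doubling* makes $E$ and $H$ symmetric. It replaces $A$ by $\operatorname{diag}(A,A)$ and $H$ by $\left(\begin{smallmatrix}0&H\\H^\top&0\end{smallmatrix}\right)$, and treats $E$ and $M$ in the same way as $H$. The new program imposes the old constraints separately on $D_{12}$ and on $D_{21}^\top$, and imposes none on the diagonal blocks. The numbers $r,p,f$ double, the width is unchanged, and a unique optimum remains unique.

*Padding* appends the same diagonal block, either $I$ or $0$, to $S_X$ and $S_Y$. Then (1.1) splits into four blocks. The three new blocks have right-hand side zero, so they vanish at every optimum.

**Embedding:** Take a masked program with $E$ and $H$ symmetric. Let $\widetilde A=A\otimes\mathbf 1_K$ repeat each row of $A$ exactly $K$ times. For an $r\times r$ matrix $B$, let $\widetilde B=B\otimes\mathbf 1_K\mathbf 1_K^\top$. Given $0<\varepsilon\le1/w$ and $\eta>0$, set
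$$\tau=\frac{\varepsilon^2}{4p^2},\qquad\beta=\frac{\eta}{4p^2},\qquad\lambda(t)=\eta(1-\tau t),\qquad R=\widetilde{1_E}+\tau\widetilde H,$$
where $1_E$ is the indicator matrix of the mask. Note that $\beta\varepsilon^2=\eta\tau$. The entries of $R$ lie in $[1/2,1]$ at the copies of masked positions and are zero elsewhere. Define
$$S_X=\begin{pmatrix}P_X&\varepsilon\widetilde A\\\varepsilon\widetilde A^\top&I_p\end{pmatrix},\qquad S_Y=\begin{pmatrix}P_Y&\varepsilon\widetilde A\\\varepsilon\widetilde A^\top&I_p\end{pmatrix},\qquad P_X-P_Y=\eta R.\tag{3.1}$$
The dimension is $d=rK+p$. Since $\lambda_0\le\eta$, the solution of (1.1) is zero for $\lambda\ge\lambda(0)$. Also $\lambda(1)\ge3\eta/4\ge3\lambda_0/4$. We complete (3.1) in two ways.

*Isotropic completion.* Take
$$K=\frac{256w^4}{\delta^2},\qquad\varepsilon=\frac{8w}K,\qquad\eta=\frac\delta{2rK},\qquad P_Y=I,\qquad P_X=I+\eta R.$$
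Then $\varepsilon\|\widetilde A\|_2\le8w^2/\sqrt K=\delta/2$ and $\eta\|R\|_2\le\delta/2$, so the pair is $\delta$-isotropic.

*Low rank completion.* Take $K=1$ and $\eta=\varepsilon^2$, with $\varepsilon$ sufficiently small in terms of $A$. Split $R=R^+-R^-$ into its positive and negative spectral parts, and set
$$P_X=\varepsilon^2AA^\top+\eta R^+,\qquad P_Y=\varepsilon^2AA^\top+\eta R^-.$$
Each of $S_X,S_Y$ has the form $\binom{\varepsilon A}{I}\binom{\varepsilon A}{I}^{\top}+\operatorname{diag}(\eta R^\pm,0)$. So both are positive semidefinite, with rank at most $p+\operatorname{rank}R$.

When $\lambda$ is close to $\eta$, only the masked constraints can bind. Both completions make the entries of $\Delta$ outside the lower right block too expensive to use. The next lemma makes this precise.

**Lemma 3.1** (Embedding). Use either completion, and suppose there is a certificate of value $f$ at $t\in[0,1]$.

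(a) Every $\Delta$ feasible for (1.1) at $\lambda(t)$ has $\|\Delta\|_1\ge\beta f$. The feasible $\Delta$ attaining equality are exactly the matrices $\operatorname{diag}(0,\beta D)$ with $D$ feasible for (2.1) and $\|D\|_1=f$.

(b) For the isotropic completion, let $\xi\ge0$ and let $\Delta$ be feasible at $\lambda(t)+\xi$ with $\|\Delta\|_1\le\beta f+\xi$. Write its lower right block as $\beta D$. Then $D$ violates each constraint of (2.1) by at most $d^{O(1)}\xi$.

The proof is in Appendix A.

**Theory:** Our first result counts the breakpoints on the sparse part of the path.

**Theorem 3.2** (Sparse Paths).

(i) For any $S_X,S_Y$ and any integer $1\le s\le d^2$, at most $(2ed^2/s)^{2s+1}$ breakpoints have an $s$-sparse optimal solution.

(ii) There is an absolute constant $c>0$ with the following property. If $16\le s\le c\delta^4d^2$, then there are a $\delta$-isotropic pair and a value $\lambda_1\ge3\lambda_0/4$ such that the solution of (1.1) is unique and $s$-sparse for every $\lambda\ge\lambda_1$, and the number of breakpoints above $\lambda_1$ is at least
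$$(\delta^4d^2/s)^{cs}.$$

For fixed $\delta$ and large $d$, the worst case is therefore $\exp(\Theta(s\log(ed^2/s)))$ for all $16\le s\le d^2$. When $s>c\delta^4d^2$, apply (ii) with $\lfloor c\delta^4d^2\rfloor$ in place of $s$. In particular, the longest path has $\exp(\Theta(d^2))$ breakpoints.

We next consider samples smaller than the dimension.

**Theorem 3.3** (Few Samples). Let $48\le n\le d$. Over all data sets with $n$ samples from each population, the largest number of breakpoints of (1.1) is
$$\exp\big(\Theta(n^2\log(ed/n))\big),$$
with absolute implied constants.

Theorems 3.2 and 3.3 are proved in Appendix B. For the Dantzig selector and CLIME with $n$ samples and $d$ features, the same counting argument gives at most $\exp(O(n\log(ed/n)))$ breakpoints. So the second covariance factor multiplies the exponent by at least order $n$.

The remaining results apply to every algorithm. In them $\delta$ is fixed, and implied constants may depend on it. Consider a polytope
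$$\mathcal P=\{x\in[0,1]^b:Gx\ge g\},$$
where $G$ and $g$ have integer entries of absolute value at most $U$, with $U\ge1$. Its *size* $L$ is the number of rows and columns plus the total bit length of the nonzero entries.

**Theorem 3.4** (Universality). Given $\mathcal P$, one can compute in time $\widetilde O(L)$ a $\delta$-isotropic pair of dimension $d=O(\sqrt L\log L)$, positive numbers $\lambda,\beta,v^*$, and $b$ positions in $[d]^2$. All these numbers and all matrix entries are rationals with $O(\log d)$ bits. Let $x(\Delta)$ list the entries of $\Delta/\beta$ at the $b$ positions. Then:

(i) We have $v(\lambda)\ge v^*$, with equality if and only if $\mathcal P\ne\emptyset$. In that case $\{x(\Delta):\Delta\text{ optimal}\}=\mathcal P$.

(ii) If $\Delta$ is feasible at $\lambda+\xi$ and $\|\Delta\|_1\le v^*+\xi$, then $x(\Delta)$ violates the inequalities defining $\mathcal P$ by at most $L^{O(1)}U\xi$.

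The proof is in Appendix C.

**Corollary 3.5.** Let $\gamma\ge2$. Suppose that for $\delta$-isotropic instances with $O(\log d)$-bit numbers, one can find in time $d^\gamma\operatorname{polylog}(d/\xi)$ a matrix $\Delta$ that is feasible at $\lambda+\xi$ and has $\|\Delta\|_1\le v(\lambda)+\xi$. Then in time $L^{\gamma/2}\operatorname{polylog}(LU/\xi)$ one can either find a point violating the inequalities of $\mathcal P$ by at most $\xi$, or correctly report that $\mathcal P$ is empty.

*Proof.* Run the solver with accuracy $\xi'=\xi/(L^{O(1)}U)$. If $\|\Delta\|_1>v^*+\xi'$, then $\mathcal P$ is empty by (i). Otherwise (ii) applies. $\square$

A linear objective over $\mathcal P$ can be handled by bisection. It is useful to compare the $\ell_1$-penalized D-trace estimator of Yuan et al. (2017). On $\delta$-isotropic pairs its quadratic loss has bounded condition number, so proximal gradient descent reaches accuracy $\xi$ with $O(\log(d/\xi))$ products of $d\times d$ matrices. Matching even the resulting $\widetilde O(d^3)$ bound for (1.1) would give exponent $3/2$ in Corollary 3.5.

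Finally, one might try to learn which edges are selected without tracing the path. Recall that the Exponential Time Hypothesis (ETH) excludes $2^{o(N)}$ time algorithms for 3-SAT with $N$ clauses (Impagliazzo et al., 2001).

**Theorem 3.6** (Edge Selection). The input is a rational $\delta$-isotropic pair, a rational $\lambda_1$ and an off-diagonal position. It is promised that the solution of (1.1) is unique for all $\lambda\ge\lambda_1$. Deciding whether the solution is nonzero at that position for some $\lambda\ge\lambda_1$ is NP-hard. Under ETH, it cannot be done in time $2^{o(d^2/\log^2d)}$ times a polynomial in the input length.

The proof is in Appendix D. The exponent is optimal up to the factor $\log^2d$. Indeed, it suffices to solve (1.1) at $\lambda_1$ and at the $2^{O(d^2)}$ candidate breakpoints listed in the proof of Theorem 3.2(i).

**Scope:** These are worst-case results, and they do not conflict with the experiments of Pang et al. (2017) on random data. In the long paths, consecutive breakpoints are exponentially close, so we claim nothing about coarse approximations of the path. The sparsity in Theorem 3.2 is that of the solutions for $\lambda\ge\lambda_1$. The solution at $\lambda=0$ may be denser.

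## A Proof of Lemma 3.1

*Proof.* Let $M$ be the certificate and put $\widehat M=\widetilde M/K^2$. Then $\widetilde A^\top\widehat M\widetilde A=A^\top MA$, so
$$Z:=S_X\operatorname{diag}(\widehat M,0)\,S_Y=\begin{pmatrix}P_X\widehat MP_Y&\varepsilon P_X\widehat M\widetilde A\\\varepsilon\widetilde A^\top\widehat MP_Y&\varepsilon^2A^\top MA\end{pmatrix}.$$
The entries of the lower right block are at most $\varepsilon^2$ in absolute value. We claim that all other entries are at most $\varepsilon^2/2$ in absolute value.

Case I. In the isotropic completion, $\|\widehat M\|_\infty\le2/K^2$, and both $\|\widehat M\widetilde A\|_\infty$ and $\|\widetilde A^\top\widehat M\|_\infty$ are at most $2w/K$. The absolute row sums of $P_X$ are at most $1+\eta rK\le2$. So the three other blocks are bounded by
$$\frac4{K^2}\le\frac{\varepsilon^2}{16},\qquad\frac{4\varepsilon w}K=\frac{\varepsilon^2}2,\qquad\frac{2\varepsilon w}K=\frac{\varepsilon^2}4.$$

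Case II. In the low rank completion, $\|R^\pm\|_2\le r$, so $P_X$ and $P_Y$ are $O(\varepsilon^2)$. The three other blocks are $O(\varepsilon^3)$, with a constant depending only on $A$. The claim follows for small $\varepsilon$.

Now let $\Delta$ be feasible at $\lambda(t)+\xi$. At every copy of a position $(i,j)\in E$, the entry of $S_X\Delta S_Y$ is at least
$$\eta(1+\tau H_{ij})-\lambda(t)-\xi=\eta\tau(t+H_{ij})-\xi.\tag{A.1}$$
Write $\Delta=\operatorname{diag}(0,\beta D)+\Delta'$, where $\Delta'$ vanishes on the lower right block. Sum the inequalities (A.1) with weights $\widehat M$, whose total is at most $2r^2$. This gives
$$\eta\tau f-2r^2\xi\le\langle Z,\Delta\rangle\le\varepsilon^2\Big(\|\Delta\|_1-\tfrac12\|\Delta'\|_1\Big),$$
and hence
$$\|\Delta\|_1\ge\beta f+\tfrac12\|\Delta'\|_1-2r^2\xi/\varepsilon^2.\tag{A.2}$$

Take $\xi=0$. Then $\|\Delta\|_1\ge\beta f$, and equality forces $\Delta'=0$. When $\Delta'=0$, the entry bounded in (A.1) equals $\eta\tau\,a_i^\top Da_j$. So $D$ is feasible for (2.1), and $\|D\|_1=f$.

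Conversely, let $D$ be feasible with $\|D\|_1=f$, and put $\Delta=\operatorname{diag}(0,\beta D)$. The entries of $\varepsilon\widetilde A$ are at most $1$ in absolute value, so
$$\|S_X\Delta S_Y\|_\infty\le\beta f\le\eta/2\le\lambda(t).$$
This verifies (1.1) wherever $S_X-S_Y$ is zero. At the remaining positions $S_X-S_Y$ is positive, so the upper constraint holds. The lower constraint there is (A.1) with $\xi=0$, which holds because $D$ is feasible. This proves (a).

For (b), inequality (A.2) gives $\|\Delta'\|_1\le6r^2\xi/\varepsilon^2$. The entries of $S_X$ and $S_Y$ are at most $2$ in absolute value, so $\|S_X\Delta'S_Y\|_\infty\le24r^2\xi/\varepsilon^2$. By (A.1),
$$a_i^\top Da_j\ge t+H_{ij}-\frac{25r^2}{\varepsilon^2\eta\tau}\,\xi.$$
Each of $r,p,K,1/\delta,1/\varepsilon$ is at most $d$, so the factor multiplying $\xi$ is $d^{O(1)}$. $\square$

## B Proof of Theorems 3.2 and 3.3

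We first identify masked programs that can be solved one cell at a time. Denote the cells by $z_u$. Suppose they can be ordered so that every constraint has the form
$$z_u\ge t+h+\sum_{u'<u}c_{u'}z_{u'}.$$
We say that this constraint *belongs to* $u$. Let $\Lambda_{uu'}$ be the largest $|c_{u'}|$ among the constraints belonging to $u$, or zero if there are none. The program is *feed-forward* if
$$\sum_u\Lambda_{uu'}\le1/4\quad\text{for every }u'.\tag{B.1}$$
Let $\Phi_u(z)$ be the maximum of $0$ and the right-hand sides of the constraints belonging to $u$. Define $\widehat z$ recursively by $\widehat z_u=\Phi_u(\widehat z)$.

**Lemma B.1.** For a feed-forward program and any $t\in[0,1]$, the point $\widehat z$ is the unique optimum, and there is a certificate of value $\|\widehat z\|_1$.

*Proof.* The point $\widehat z$ is feasible. By (B.1), $\|\Phi(z)-\Phi(z')\|_1\le\frac14\|z-z'\|_1$.

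Let $z$ be feasible. If $z_u\ge0$, then $z_u\ge\Phi_u(z)$. If $z_u<0$, then $\Phi_u(z)=0$. In both cases $|z_u-\Phi_u(z)|=|z_u|-\Phi_u(z)$. Therefore
$$\tfrac34\|z-\widehat z\|_1\le\|z-\Phi(z)\|_1=\|z\|_1-\|\Phi(z)\|_1\le\|z\|_1-\|\widehat z\|_1+\tfrac14\|z-\widehat z\|_1.$$
So $\widehat z$ is the unique optimum. Since $\Phi_u(0)\le1$, we also have $\|\widehat z\|_1\le p^2+\frac14\|\widehat z\|_1$, which gives $\|\widehat z\|_1\le2p^2$.

By linear programming duality, there is an $M\ge0$ supported on $E$ with $\|A^\top MA\|_\infty\le1$ and value $\|\widehat z\|_1$. Let $\mu_u$ be the total multiplier of the constraints belonging to $u$. The dual constraint at the cell $u'$ gives $\mu_{u'}\le1+\sum_u\Lambda_{uu'}\mu_u$. By (B.1), $\max_u\mu_u\le4/3$. So $M$ satisfies (2.2). $\square$

After doubling, Lemmas B.1 and 3.1 show that the solution of (1.1) at $\lambda(t)$ is unique. It consists of two copies of $\beta\widehat z$, with zeros elsewhere. We now build a feed-forward program with many kinks.

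**Lemma B.2.** For integers $q,m\ge2$, there is a feed-forward program with $p=2q$, $r\le5qm$ and width $4m$ that has the following properties. Its optimum is $2q^2$-sparse for every $t\in[0,1]$, is nonzero for $t>0$, and has at least $m^{q(q-1)}-1$ kinks in $(0,1)$. In each constraint, at least one of $a_i,a_j$ is one of the $2q$ unit vectors listed first in the dictionary.

*Proof.* For $i,c\in[q]$, the *site* $(i,c)$ is the pair of cells $z^0=D_{2i-1,c}$ and $z^1=D_{2i,c}$. Number the sites $j=0,\dots,q^2-1$ by going down the first column, up the second, and so on. Site $j$ carries the *signal* $x_j=z_j^1-z_j^0$.

Put $\kappa=1/(8m^2)$ and $\alpha_0=1$, and impose $z_0^1\ge t$. If site $j\ge1$ starts a new column, set $\alpha_j=\alpha_{j-1}/4$ and impose
$$z_j^\sigma\ge t+z_{j-1}^\sigma/4,\qquad\sigma=0,1.\tag{B.2}$$
Otherwise set $\alpha_j=\kappa\alpha_{j-1}$ and impose
$$z_j^{k\bmod2}\ge t+\kappa\big(mk\,x_{j-1}-\alpha_{j-1}\lfloor k^2/2\rfloor\big),\qquad k=0,\dots,m.\tag{B.3}$$
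The offsets lie in $[-1/16,0]$. A cell affects at most one later cell with coefficient $1/4$, or at most two with coefficients bounded by $1/8$. So the program is feed-forward.

The dictionary consists of the unit vectors, the vectors $e_{c+1}-e_c/4$ for $c<q$, and the vectors
$$e_{2i'-1+(k\bmod2)}-\kappa mk\,(e_{2i}-e_{2i-1}),\qquad i,i'\in[q],\quad|i-i'|=1,\quad0\le k\le m.$$
Each constraint (B.2) lies in one row of $D$, and each constraint (B.3) lies in one column. So each has the required form $a_i^\top Da_j$. The same dictionary rows serve all columns, because only the offsets depend on the column. We get $r\le3q+2q(m+1)\le5qm$. The absolute row sums are at most $5/4$. The absolute column sums are at most $1+\frac54+(m+2)+\frac{m+1}4\le4m$.

To evaluate the optimum, let $T(y)=\operatorname{dist}(y,2\mathbb Z)$. For $y\in[0,m]$ and $\sigma\in\{0,1\}$, put
$$g_\sigma(y)=\max\{ky-\lfloor k^2/2\rfloor:\ 0\le k\le m,\ k\equiv\sigma\pmod2\}.$$
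Taking $k=\sigma$ shows that $g_\sigma(y)\ge0$. The expression being maximized equals $\frac12(y^2-(y-k)^2+\sigma)$. The nearest admissible even $k$ is at distance $T(y)$ from $y$, and the nearest odd one is at distance $1-T(y)$. Hence
$$g_1(y)-g_0(y)=\tfrac12\big(T(y)^2-(1-T(y))^2+1\big)=T(y).$$

Suppose that $x_{j-1}\in[0,\alpha_{j-1}]$ at the optimum. By Lemma B.1, a step (B.2) gives $x_j/\alpha_j=x_{j-1}/\alpha_{j-1}$. A step (B.3) gives $z_j^\sigma=t+\alpha_jg_\sigma(mx_{j-1}/\alpha_{j-1})$, and so $x_j/\alpha_j=T(mx_{j-1}/\alpha_{j-1})$. In both cases $x_j\in[0,\alpha_j]$.

We have $x_0=t=T(t)$ and $T(mT(y))=T(my)$, and there are $q(q-1)$ steps of type (B.3). So the last signal is a positive multiple of $T(m^{q(q-1)}t)$, which has the stated number of kinks. Cells outside the sites are zero. $\square$

Double this program and apply either completion. The kinks become breakpoints, and $\lambda(0)$ is one more. The resulting instance has at least $m^{q(q-1)}$ breakpoints above $\lambda(1)$. Its solution is unique and $4q^2$-sparse for all $\lambda\ge\lambda(1)$.

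*Proof of Theorem 3.2.* (i) Let $\lambda^*$ be a breakpoint with an $s$-sparse optimum $\Delta^*$. Choose $\theta$ such that $\lambda^*$ is the only minimizer of $v(\lambda)+\theta\lambda$. Consider the feasible pairs $(\Delta,\lambda)$ in which $\Delta$ vanishes outside the support of $\Delta^*$ and agrees weakly with its signs on the support. They form a polyhedron that contains no line.

The function $\|\Delta\|_1+\theta\lambda$ is linear on this polyhedron, with minimum $v(\lambda^*)+\theta\lambda^*$. The minimum is attained at a vertex, and this vertex must have $\lambda=\lambda^*$. If its matrix part has $k\le s$ nonzeros, then the vertex is determined by their positions together with $k+1$ tight constraints among the $2d^2$ inequalities of (1.1). So the number of possible $\lambda^*$ is at most
$$\sum_{k\le s}\binom{d^2}k\binom{2d^2}{k+1}\le\Big(\frac{ed^2}s\Big)^s\Big(\frac{2ed^2}{s+1}\Big)^{s+1}\le\Big(\frac{2ed^2}s\Big)^{2s+1}.$$

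(ii) With the isotropic completion, the instance above has dimension at most $Cqm^5/\delta^2$ for an absolute constant $C$. Put
$$\rho=\delta^4d^2/s,\qquad q=\lfloor\sqrt s/2\rfloor,\qquad m=\lfloor(\sqrt\rho/C)^{1/5}\rfloor.$$
Then $q\ge2$, $4q^2\le s$ and $q(q-1)\ge s/32$. If $c$ is small enough, then $\rho\ge1/c$ implies $m\ge\rho^{1/20}\ge2$. The dimension is at most $q\sqrt\rho/\delta^2\le d$, and we pad with an identity block. There are at least $\rho^{s/640}$ breakpoints above $\lambda_1=\lambda(1)$. $\square$

*Proof of Theorem 3.3.* The linear map $\Delta\mapsto S_X\Delta S_Y$ has rank at most $n^2$. Fix its value at an optimum, and minimize $\|\Delta\|_1$ subject to these equations. A basic optimal solution is $n^2$-sparse and is optimal for (1.1). So Theorem 3.2(i) with $s=n^2$ gives the upper bound.

For the lower bound, use the low rank completion with $q=\lfloor n/24\rfloor\ge2$ and $m=\lfloor2d/n\rfloor\ge2$. After doubling, the dimension is at most $10qm+4q\le12qm\le d$, and we pad with zeros.

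By the last assertion of Lemma B.2, the nonzero entries of $R$ are covered by $4q$ rows and $4q$ columns. So $\operatorname{rank}R\le8q$, and $S_X,S_Y$ have rank at most $12q\le n-1$. They are therefore sample covariances of $n$ points each. Finally, $q\ge n/48$ and $m\ge\sqrt{2d/n}$, so $m^{q(q-1)}=\exp(\Omega(n^2\log(ed/n)))$. $\square$

## C Proof of Theorem 3.4

The chain of Appendix B only connects neighboring sites. The next lemma allows arbitrary connections. A *gadget* is an ordered list of eight cells, and a *link* is an ordered pair (tail, head) of gadget cells.

**Lemma C.1** (Layout). Fix a finite set of linear forms in eight variables and a finite set of linear forms in two variables. Suppose we are given $N$ disjoint gadgets and a set of links, no two of which share a tail or share a head. In time $\widetilde O(N)$ one can construct

- a dictionary of width $O(1)$ with $r,p=O(\sqrt N\log N)$ that contains all unit vectors,
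- a placement of the gadgets in $D$, and
- for each link, a path of cells from its tail to its head.

All paths have the same length $\ell=O(\log N)$. Their interiors are disjoint from one another and from the gadgets. Each given form, applied to a gadget or to two consecutive cells of a path, equals $a_i^\top Da_j$ for some $i,j$.

*Proof.* Let $k\ge3$ be the least integer with $4^k\ge8N$. Index the rows and columns of $D$ by $\{0,\dots,2k\}\times\{0,1\}^k$. This divides $D$ into blocks, and within each block a cell has an address $(x,y)\in\{0,1\}^k\times\{0,1\}^k$. Divide the rows of block $(0,0)$ into groups of eight. Each gadget occupies one group within one column of this block.

Every path visits the blocks
$$(0,0),(1,0),\dots,(k,0),(k,1),\dots,(k,2k),(k+1,2k),\dots,(2k,2k),(0,2k),(0,0)$$
in this order, so $\ell=4k+2$. Each of the first $4k$ steps either keeps the address or flips one prescribed bit. The prescribed bits are, in order,
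$$x_1,\dots,x_k,\ y_1,\dots,y_k,\ y_k,\dots,y_1,\ x_k,\dots,x_1.$$
The last two steps keep the address.

The first $4k$ steps form a Beneš network, which routes any permutation of the addresses along vertex-disjoint paths (Beneš, 1965). We recall the argument. Choose the value of $x_1$ that each path holds after step $1$ and before step $4k$. Two paths must get different values if their sources differ only in $x_1$, or if their targets do. These conflicts form a union of two matchings, which is bipartite, so a valid choice exists. Now recurse within each value of $x_1$. The total time is $O(k4^k)$. We extend the links to a permutation, route it, and keep the paths of the links.

Every permitted step changes only the row of $D$ or only the column. It moves that index from some $i$ to some $i'$, and each index occurs in $O(1)$ such pairs. Put three kinds of rows in the dictionary: the unit vectors, each eight-variable form on each group of rows, and $ce_i+c'e_{i'}$ for each such pair and each two-variable form $(c,c')$. Each required expression is then $a^\top De_j$ or $e_j^\top Da$ for a dictionary row $a^\top$. Every index lies in the support of $O(1)$ rows. So the width is $O(1)$ and $r=O(p)$. $\square$

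*Proof of Theorem 3.4.* We first reduce $\mathcal P$ to $O(L)$ relations of the types
$$y=0,\qquad y=1,\qquad y\ge y',\qquad2y''=y+y',\tag{C.1}$$
among variables in $[0,1]$.

Introduce two variables fixed to $0$ and $1$. In each row of $Gx\ge g$, move terms so that both sides are combinations of variables with positive integer coefficients. Let $2^h$ be the least power of two that is at least both coefficient sums. Add a multiple of the zero variable to each side so that both sums equal $2^h$. Split every coefficient into powers of two.

While a side has more than one term, its smallest coefficient occurs at least twice. Replace two such terms $2^iy+2^iy'$ by $2^{i+1}y''$, where $y''$ is a new variable with $2y''=y+y'$. At the end the row reads $y\ge y'$.

The number of relations created is linear in the size of the row. The solutions of the resulting system project onto $\mathcal P$. Since $2^h=O(LU)$, an error of at most $\zeta$ in each relation causes an error $O(L^2U\zeta)$ in each original row.

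Next use one gadget for each relation, with one cell for each occurrence of a variable. Give each $x_j$ one more occurrence in a gadget of its own, from which it will be read. Join the successive occurrences of each variable by links. Apply Lemma C.1, and call the resulting $p\times p$ matrix of cells $W$. Impose (C.1) on the gadgets, and require consecutive cells on each path to be equal. Write every equation as two inequalities.

It remains to make the objective constant on the solutions. Let $D$ be a $2p\times2p$ matrix with upper left block $W$ and lower left block $W'$. Extend the dictionary rows by zeros, and add the rows $-e_i$ and $e_i+e_{p+i}$ for $i\in[p]$. Impose
$$0\le W_{ij}\le1,\qquad W_{ij}+W'_{ij}\ge1,\qquad i,j\in[p].$$
Every constraint now has the form $a_i^\top Da_j\ge h'$ with $h'\in\{-1,0,1\}$. This is a masked program of width $O(1)$ at $t=1$, with offsets $h'-1$.

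Let $M$ be the indicator of the $p^2$ constraints $W_{ij}+W'_{ij}\ge1$. Then $A^\top MA$ has entries in $\{0,1\}$, so $M$ is a certificate of value $p^2$. Every feasible $D$ yields a point of $\mathcal P$. Conversely, every point of $\mathcal P$ extends to a feasible $D$ with $\|D\|_1=p^2$: set the unused cells of $W$ to zero, take $W'_{ij}=1-W_{ij}$, and set the right half of $D$ to zero.

Double the program, apply the isotropic completion, and put $\lambda=\lambda(1)$ and $v^*=2\beta p^2$. Since $K=O(1)$, the dimension is $d=O(\sqrt L\log L)$. All numbers have $O(\log d)$ bits, so the matrices can be written in time $\widetilde O(L)$.

Lemma 3.1(a) gives (i). In (ii), Lemma 3.1(b) shows that every masked constraint holds up to an error $L^{O(1)}\xi$. Two occurrences of a variable are connected by $O(L\log L)$ path steps, so they differ by at most $L^{O(1)}\xi$. Hence the relations (C.1) and the bounds $0\le x_j\le1$ hold up to an error $L^{O(1)}\xi$. This proves (ii). $\square$

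## D Proof of Theorem 3.6

*Proof.* Take a 3-CNF formula with $N$ clauses and at most $3N$ variables. For $t\in[0,1]$, define
$$u_1=t,\qquad u_{i+1}=\min(2u_i,\,2-2u_i).$$
Call the $i$-th positive literal *on* if $u_i>1/2$, and its negation *on* if $0<u_i<1/2$. The two are never both on. The recursion maps each of $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. Choosing preimages backwards therefore shows that every truth assignment is realized by some $t$. So the formula is satisfiable if and only if, for some $t\in[0,1]$, every clause has a literal that is on.

We test this condition with a feed-forward program. As before, a signal is the difference $z^1-z^0$ of two cells. A *gate* is a gadget with two input pairs, carrying signals $x,x'$, and two output pairs. It is specified by two lists $\mathcal L_0,\mathcal L_1$ of affine functions of $x,x'$, each containing the zero function. On both output pairs we impose
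$$z^\sigma\ge t+\varphi(x,x')/32\qquad\text{for }\varphi\in\mathcal L_\sigma,\quad\sigma=0,1.$$
At the point $\widehat z$ of Lemma B.1, both outputs carry $(\max\mathcal L_1-\max\mathcal L_0)/32$.

We use the gates in the following table. In the three gates that contain a constant $\alpha\in(0,1]$, the input will be $x=\alpha u_i$.

| Gate | $32\times$ output signal | Effect |
|---|---|---|
| Copy | $x_+$ | duplicates a nonnegative signal, and preserves whether a signal is positive |
| Fold | $x_+-(2x-\alpha)_+$ | equals $\alpha u_{i+1}/2$ |
| True | $(2x-\alpha)_+$ | positive exactly when $u_i>1/2$ |
| False | $x_+-(2x-\alpha/2)_+$ | positive exactly when $0<u_i<1/2$ |
| Or | $\max(0,x,x')$ | positive exactly when $x>0$ or $x'>0$ |
| And | $x_+-(x-x')_+$ | positive exactly when $x>0$ and $x'>0$ |

To connect an output pair to an input pair, use two links and the paths of Lemma C.1. Each output pair is used at most once. On each step from a cell $z$ to a cell $z'$, impose $z'\ge t+z/4$. The two paths have equal length, so the terms in $t$ cancel and the signal arrives multiplied by $4^{-\ell}$.

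A source gadget with the single constraint $z^1\ge t$ emits the signal $u_1=t$. From it, Fold and Copy gates produce known positive multiples of all the $u_i$. The True, False, Copy, Or and And gates then evaluate the formula. This circuit is acyclic and has $O(N)$ gates. Each constant $\alpha$ is a known power of two with $O(N\log N)$ bits.

Send the final signal $x$ to a last gadget with five more cells $y_1,\dots,y_4,y$, and impose
$$y_1,\dots,y_4\ge t,\qquad y\ge t+\frac x{32}-\frac{y_1+y_2+y_3+y_4}4.$$
At $\widehat z$ we have $y=x_+/32$. So $y\ne0$ exactly when every clause has a literal that is on.

All offsets lie in $[-2,0]$. The linear parts of the constraints come from a fixed finite set, as Lemma C.1 requires. An input cell affects at most four cells, with coefficients at most $1/16$ in absolute value. Every other cell affects at most one cell, with a coefficient of absolute value $1/4$. So (B.1) holds and Lemma B.1 applies.

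Double the program, apply the isotropic completion, and put $\lambda_1=\lambda(1)$. This takes polynomial time and gives $d=O(\sqrt N\log N)$. By Lemmas B.1 and 3.1, the solution of (1.1) is unique for all $\lambda\ge\lambda_1$. After doubling, the cell $y$ lies at an off-diagonal position of $\Delta$. That entry is nonzero for some $\lambda\ge\lambda_1$ if and only if the formula is satisfiable. This proves NP-hardness.

Finally, $d^2/\log^2d=O(N)$. An algorithm with the stated running time would therefore decide 3-SAT in time $2^{o(N)}$, contradicting ETH. $\square$
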